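# The Worst-Case Time of Factorised Gradient Flow on Convex Quadratics is Doubly Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Writing a positive semidefinite unknown as $VV^\top$, with $V$ square, turns trace norm regularisation and related convex problems into smooth problems without spurious minima. For the diagonal version of this device, which solves the Lasso, gradient flow converges at rate $O(1/t)$ for every design. We show that the matrix version is far slower. We construct normalised convex quadratic objectives on $n\times n$ matrices for which gradient flow retains a constant fraction of its initial error until time $\exp(\exp(c\sqrt n))$. This holds from the identity, from any orthogonal matrix, and with high probability from a Gaussian matrix with entries of variance $1/n$. Conversely, on normalised convex quadratics, the flow from an invertible $V_0$ reaches any fixed accuracy in time $\exp(\exp(O(n^2)))$, up to a factor logarithmic in $1/\sigma_{\min}(V_0)$. For sufficiently large regularisation parameters, the lower bound transfers to the smooth bilevel formulation of the trace norm. All results concern the exact flow in continuous time.

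## 1 Introduction

Low rank regression is commonly performed by solving
$$
\min_{B\in\mathbb R^{n\times n}}\ \|B\|_*+\frac1{2\lambda}\|\mathcal A(B)-y\|^2, \tag{1}
$$
where $\|\cdot\|_*$ is the trace norm and $\mathcal A$ is linear. Poon and Peyré [15] proposed to minimise instead the smooth function
$$
f(V)=\min_{U}\ \tfrac12\|U\|_F^2+\tfrac12\|V\|_F^2+\frac1{2\lambda}\|\mathcal A(VU)-y\|^2,\qquad V\in\mathbb R^{n\times n}. \tag{2}
$$
This is a convex function of $VV^\top$. The same is true of the Burer–Monteiro objective [3] with a square factor. For a convex function $g$, the gradient flow of $\frac12g(VV^\top)$ is
$$
\dot V=-\nabla g(Z)\,V,\qquad Z=VV^\top. \tag{3}
$$
Bad local minima are not an obstacle for (3). This paper asks how long it takes to approach the minimum.

**Comparison with the Lasso.** For the Lasso, the analogue of (2) is $f(v)=g(v\odot v)$, with $g$ convex on $\mathbb R^n_+$ and minimised at $z^\star=|\beta^\star|$. Along $\dot v=-\nabla f(v)$, the vector $z=v\odot v$ satisfies $\dot z=-4z\odot\nabla g(z)$. The divergence $\mathrm{KL}(z^\star|z)=\sum_i z_i^\star\log(z_i^\star/z_i)-z_i^\star+z_i$ then has derivative $-4\langle\nabla g(z),z-z^\star\rangle$. Convexity gives
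$$
f(v(t))-\min f\le \frac{\mathrm{KL}(z^\star|z(0))}{4t}. \tag{4}
$$
This classical bound involves neither the design nor $\lambda$. One might hope that the matrix case only costs a polynomial factor in $n$.

**Contributions.** We show that the true cost is doubly exponential, already for quadratic $g$ and constant accuracy. Section 2 fixes the normalisation. Section 3 proves an upper bound for normalised convex quadratics and invertible starting points (Theorem 1). It then states the main result, a lower bound of the same type from the usual starting points (Theorem 2), and transfers it to (2) for large $\lambda$ (Corollary 1). Section 4 constructs the hard instance, whose dynamics is analysed in Appendix A.

### 1.1 Related works

**Reparametrisations and mirror flows.** The bound (4) holds because the vector flow is a mirror flow, see [16] for the Lasso. For matrices this structure is available when the measurements commute [7, 13]. Bach and Chizat [2] review qualitative convergence results for infinitely wide 2-homogeneous models, of which (3) is an instance, and point out that they come with no estimate of the time. Zhang and Peyré [18] prove global linear convergence for two-layer linear networks with a Polyak–Łojasiewicz loss. Their proof uses conservation laws that weight decay destroys. Łojasiewicz exponents, which govern local rates, are computed in [6, 10].

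**Escaping saddle points.** Gradient descent almost surely avoids strict saddles [12], and escapes them in polynomial time when noise is injected [9]. The closest lower bound we know is due to Du et al. [5]. They build a piecewise defined function on which gradient descent needs exponential time to pass a chain of saddles. Shamir [17] obtains a time exponential in the depth for scalar deep linear networks. Our bound has one more exponential, and holds for a quartic polynomial that is convex in $VV^\top$.

**Ingredients of the proofs.** The upper bound rests on the length estimate of D'Acunto and Kurdyka [4]. The lower bound borrows three known ideas. Gradient trajectories can spiral along a circle of critical points [1]. Repeated squaring produces exponentially long valleys, as in Nesterov's Chebyshev–Rosenbrock function [8], and doubly exponential scales, as in Khachiyan's semidefinite program [14]. A planar linkage can square a complex number using three Peaucellier inversors [11]. The new ingredient is a convex quadratic with a circle of strict saddles that becomes attracting when it is traversed.

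## 2 Factorised formulations

Let $\mathbb S^n_+$ be the positive semidefinite cone and $g^\star=\min_{\mathbb S^n_+}g$. Along (3), the value $g(Z)$ is nonincreasing and
$$
\dot Z=-(GZ+ZG),\qquad G=\nabla g(Z). \tag{5}
$$
The evolution of $Z$ thus depends only on $Z_0=V_0V_0^\top$, whatever the number of columns of $V_0$.

We call a pair $(g,V_0)$ *normalised with radius $R\ge1$* if:

- $g$ is a convex quadratic polynomial whose Hessian has norm at most $1$ for the Frobenius inner product, and $\|\nabla g(0)\|_{\rm op}\le1$;
- $g$ has a minimiser $Z^\star$ on $\mathbb S_+^n$ with $\operatorname{tr}Z^\star\le R$, and $\operatorname{tr}Z(t)\le R$ for all $t\ge0$.

The lower bound covers all starting points such that
$$
\max_{i,j}\,|(V_0V_0^\top-\mathrm{Id})_{ij}|\le\epsilon_0, \tag{6}
$$
where $\epsilon_0>0$ is an absolute constant.

### 2.1 Examples

Condition (6) holds for orthogonal $V_0$. It holds with probability at least $1-2n^2e^{-cr}$ when $V_0\in\mathbb R^{n\times r}$ has independent $\mathcal N(0,1/r)$ entries. It also covers the infinite width limit $Z_0=\mathrm{Id}$.

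To relate (3) to (2), let $g$ be a strongly convex quadratic. Up to a constant, $g(Z)=\frac12\|\mathcal A(Z)-y_0\|^2$, where $\mathcal A$ is bijective on symmetric matrices and vanishes on skew-symmetric ones. Let $\mathcal A^*y_1=\mathrm{Id}$ and $y=y_0+\lambda y_1$. Up to a constant, the function minimised in (2) is then
$$
\tfrac12\|U-V^\top\|_F^2+\tfrac1{2\lambda}\|\mathcal A(VU)-y_0\|^2 .
$$
Minimising over $U$ gives
$$
\lambda f(V)=\mathrm{const}+\tfrac12\,r^\top\big(\mathrm{Id}+\lambda^{-1}\mathcal L_Z\big)^{-1}r,\qquad r=\mathcal A(Z)-y_0,\quad \mathcal L_Zx=\mathcal A(Z\mathcal A^*x). \tag{7}
$$
So (3) describes the flow of $f$ for large $\lambda$, with time measured in units of $\lambda/2$.

## 3 Theoretical analysis

We start with the upper bound. It uses the following consequence of the explicit estimate in [4]. *There is an absolute constant $C$ such that a gradient trajectory of a polynomial of degree at most $4$ in $N$ variables, contained in a ball of radius $r$, has length at most $rC^N$.*

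**Theorem 1.** *Let $(g,V_0)$ be normalised with radius $R$, let $Z_0\succeq\sigma_0^2\,\mathrm{Id}$ with $\sigma_0>0$, and let $\epsilon\in(0,1]$. Then $g(Z(t))-g^\star\le\epsilon$ as soon as*
$$
t\ \ge\ \log\Big(\frac{12R^3}{\epsilon\sigma_0^2}\Big)\cdot\Big(\frac{17R^2}{\epsilon}\Big)^{C^{n^2}R^2/\epsilon},
$$
*where $C$ is an absolute constant.*

*Proof.* We may take $V_0=Z_0^{1/2}$. Along the flow, $\|G\|_{\rm op}\le2R$, so $\sigma_{\min}(V(t))\ge\sigma_0e^{-2Rt}$. By convexity,
$$
g(Z)-g^\star\le\langle G,Z-Z^\star\rangle\le\sqrt R\,\|\dot V\|_F+R\max(0,-\lambda_{\min}(G)).
$$
Let $h=\epsilon/(2R)$. While the error exceeds $\epsilon$, either $\|\dot V\|_F\ge\epsilon/(2\sqrt R)$ or $\lambda_{\min}(G)\le-h$.

Cut this part of the trajectory into arcs of length at most $h/(16n\sqrt R)$. By [4], $C^{n^2}R^2/\epsilon$ arcs suffice. On each arc $G$ varies by at most $h/(8n)$, because it is $2\sqrt R$-Lipschitz in $V$.

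Consider an arc traversed during $[t,t']$. If the first alternative holds throughout, then $t'-t\le1$. Otherwise some value $G_0$ of $G$ on the arc has an eigenvalue at most $-h$. Choose $\mu\in[h/4,h/2]$ such that all eigenvalues of $A=-G_0-\mu\,\mathrm{Id}$ have modulus at least $h/(8n)$. For $x=Vv$ with $v$ fixed,
$$
\tfrac{d}{dt}\,x^\top Ax=2\mu\,x^\top Ax+2|Ax|^2-2\langle Ax,(G-G_0)x\rangle\ge2\mu\,x^\top Ax .
$$
Choose the unit vector $v$ so that $x(t)$ is a top eigenvector of $A$. Then $x^\top Ax$ is at least $\frac h2\sigma_0^2e^{-4Rt}$ at time $t$, and it never exceeds $3R^2$. With $\ell=\log(12R^3/(\epsilon\sigma_0^2))$, this gives $t'-t\le\frac2h(4Rt+\ell)$.

In both cases $t'+\ell\le(17R^2/\epsilon)(t+\ell)$. Iterating over the arcs proves the claim. ∎

Our main result is that two exponentials are necessary.

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ such that for every sufficiently large $n$ there is a convex quadratic $g$ on symmetric $n\times n$ matrices with the following property. For every $V_0$ satisfying (6), the pair $(g,V_0)$ is normalised with radius $2n$, and*
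$$
g(Z(t))-g^\star\ \ge\ c\,\big(g(Z_0)-g^\star\big)\ \ge\ c^2\sqrt n\qquad\text{for all } 0\le t\le\exp(\exp(c\sqrt n)).
$$

The proof occupies Section 4 and Appendix A. Consider normalised problems of radius $2n$ started from the identity. By the two theorems, the worst-case time to reach error $1$ lies between $\exp(\exp(c\sqrt n))$ and $\exp(\exp(Cn^2))$.

**Corollary 1.** *For every sufficiently large $n$ there are $\mathcal A$, with $\|\mathcal A\|\le2$, and $\lambda_0$ such that the following holds for each $\lambda\ge\lambda_0$ and a suitable $y$. Problem (1) has a solution with $\|B^\star\|_F\le3n$. From every square $V_0$ satisfying (6), the flow $\dot V=-\nabla f(V)$ obeys*
$$
f(V(t))-\min f\ \ge\ c\,\big(f(V_0)-\min f\big)\ \ge\ 1/\lambda\qquad\text{for } 0\le t\le\lambda\exp(\exp(c\sqrt n)),
$$
*where $c>0$ is absolute.*

*Proof.* Add $\mu\|Z\|_F^2$ to the function of Theorem 2. The time interval and the set of starting points are compact, so for small $\mu>0$ the inequalities persist with a smaller $c$. The new minimiser has Frobenius norm at most $\|Z^\star\|_F\le2n$.

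Define $\mathcal A$ and $y$ as in Section 2.1. By (7), $\lambda\nabla f(V)\to2\nabla g(VV^\top)V$ locally uniformly as $\lambda\to\infty$. So the rescaled flows and their values converge on bounded time intervals.

Problem (1) has a symmetric solution, since symmetrisation does not increase the trace norm. On symmetric matrices, $\lambda$ times its objective is $g(B)+2\lambda\operatorname{tr}B_-$ plus the constant in (7), where $B_-$ is the negative part. Its minimiser and minimum therefore converge to those of $g$ on $\mathbb S^n_+$. ∎

**Remark 1.** For the Lasso, (4) bounds the product of time and error by the size of the solution and of the starting point, for every $\lambda$. In Corollary 1 these sizes are polynomial, and the product is doubly exponential.

**Remark 2.** We give no bound on $\lambda_0$. Also, the hard trajectories have extremely small singular values, which noise or rounding would disturb. There is no conflict with [9].

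## 4 Construction of the hard instance

The instance is built from copies of one small problem, which we call a *rotor*. A rotor has a circle of suboptimal critical points. At each of them some small eigenvalue of $Z$ grows, yet every small eigenvalue shrinks on average over a full turn. A rotor therefore stays trapped as long as it makes many turns each time $t$ doubles.

Two devices keep the rotors turning. A *starter* made of decaying diagonal entries drives them for an exponential time. A *linkage* made of the rotors themselves then takes over. It counts the turns and releases energy at a geometrically decreasing rate, over exponentially many doublings of $t$.

**Conventions.** Parameters are fixed in the following order, each one sufficiently small or large given the previous ones:
$$
M;\quad \delta\ll1;\quad \delta_1,\eta\ll\delta;\quad \delta_2\ll\delta_1;\quad \Omega\gg1;\quad K\gg1;\quad N/J\gg1,\ \epsilon_0\ll1;\quad 1\ll p_1\ll p_2\ll p_3\ll p_4 .
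$$
All are absolute constants. The size parameter $k$ then tends to infinity, and we set $\Lambda=2^k$ and $J=36k+2$. The symbols $c$, $C$ and $O(\cdot)$ depend only on $M$. A subscript allows dependence on all parameters up to the one indicated. The symbol $o(\cdot)$ refers to $k\to\infty$.

### 4.1 The rotor

Let $\mathbb B$ be the space of symmetric matrices with eight $2\times2$ diagonal blocks. For $u\in(\mathbb R^2)^8$, write $[u]=\bigoplus_bu_bu_b^\top\in\mathbb B$. Define
$$
p(x)=\big(\cos\tfrac x2,\ 2\sin\tfrac x2\big),\quad q(x)=\big(-2\sin\tfrac x2,\ \cos\tfrac x2\big),\quad r(x)=1+\tfrac1{10}\cos x,\quad\gamma(x)=-1-6\cos x-\cos2x .
$$
Note that $\langle q(x),p(x')\rangle^2=2-2\cos(x-x')$. With $x_b=\theta-\pi b/4$ for $b=0,\dots,7$, let
$$
\mathsf u(\theta)=\big(r(x_b)p(x_b)\big)_b,\qquad \mathsf Z(\theta)=[\mathsf u(\theta)],\qquad \mathsf G(\theta)=\bigoplus_b\gamma(x_b)\,q(x_b)q(x_b)^\top .
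$$
The sum over $b$ of a trigonometric polynomial in $x_b$ of degree less than $8$ is eight times its mean. In particular, $m=|\mathsf u'(\theta)|^2>0$ is constant.

**Lemma 1.** *For every $M\ge1$ there are a strongly convex quadratic $g_0$ on $\mathbb B$ and an affine map $w:\mathbb B\to\mathbb C$ such that, with $E(u)=\frac12g_0([u])$:*

*(i) $g_0(\mathsf Z(\theta))=0$, $\nabla g_0(\mathsf Z(\theta))=\mathsf G(\theta)$ and $w(\mathsf Z(\theta))=e^{i\theta}$;*

*(ii) the minimum of $g_0$ over positive semidefinite matrices is negative;*

*(iii) $\nabla E(\mathsf u(\theta))=0$, and $\nabla^2E(\mathsf u(\theta))\succeq M$ on $\mathsf u'(\theta)^\perp$.*

*Proof.* We have $r^2=1.005+0.2\cos x+0.005\cos2x$. With $d=\theta-\theta'$,
$$
\begin{aligned}
\langle\mathsf G(\theta),\mathsf Z(\theta')\rangle&=-16(1-\cos d)(1.005+0.6\cos d+0.0025\cos2d)\\
&=-11.28+6.5\cos d+4.76\cos2d+0.02\cos3d .
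\end{aligned}
$$
Let $\chi(\theta)=(\cos l\theta,\sin l\theta)_{l=1,2,3}$. Write $\mathsf Z=\bar Z+P\chi$ and $\mathsf G=\bar G+Q\chi$ with $P,Q:\mathbb R^6\to\mathbb B$ linear. Comparing coefficients shows that $\Sigma=Q^*P$ is diagonal and positive definite. Hence $P$ is injective, which provides $w$.

Let $\Pi$ be the orthogonal projection onto $(\operatorname{Im}P)^\perp$. For $\beta>0$, the operator $\mathcal H=Q\Sigma^{-1}Q^*+\beta\Pi$ is positive definite and satisfies $\mathcal HP=Q$. Set
$$
g_0(Z)=\langle\bar G,Z\rangle+\tfrac12\langle Z-\bar Z,\mathcal H(Z-\bar Z)\rangle+\mathrm{const}.
$$
Then $\nabla g_0(\mathsf Z)=\mathsf G$ and $\nabla E(\mathsf u)=\mathsf G\mathsf u=0$. So $g_0$ is constant on the circle, and we take this constant to be zero. Since $\sum_b\gamma(x_b)=-8$, the matrix $\mathsf G(\theta)$ has a negative eigenvalue, which gives (ii).

The Hessian of $E$ at $\mathsf u(\theta)$ in direction $v$ is $v^\top\mathsf Gv+\frac12\langle X,\mathcal HX\rangle$, where $X_b=\mathsf u_bv_b^\top+v_b\mathsf u_b^\top$. By compactness, (iii) follows for large $\beta$ once we show that $\Pi X=0$ forces $v\in\mathbb R\,\mathsf u'(\theta)$.

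If $\Pi X=0$, then $X=L(\mathsf Z(\cdot))$ for a linear functional $L$ on trigonometric polynomials of degree at most $3$, with $L(1)=0$. The identities $q(x_b)^\top X_bq(x_b)=0$ say that $L$ annihilates
$$
\theta'\mapsto r^2(\theta'-\pi b/4)\,\big(1-\cos(\theta'-\theta)\big).
$$
The eight translates of $r^2$ span the polynomials of degree at most $2$. Together with the constants, these functions thus span a hyperplane. Differentiation at $\theta$ annihilates the same hyperplane. So $X$ is a multiple of $\mathsf Z'(\theta)$, and we conclude because $v\mapsto X$ is injective. ∎

The eigenvalue of $\mathsf G(\theta)$ in the direction $q(x_b)$ is $\rho(x_b)$, where
$$
\rho(x)=\gamma(x)|q(x)|^2=\gamma(x)\big(\tfrac52-\tfrac32\cos x\big),\qquad \frac1{2\pi}\int_0^{2\pi}\rho=2 . \tag{8}
$$
So $\rho$ has positive mean although $\gamma$ has negative mean. The difference comes from the rotation of the eigenvectors, and has no counterpart for diagonal matrices.

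To push a rotor towards an angle $\psi$ we use $H(\psi)=\frac1{8.04}\bigoplus_b(qq^\top)(\psi-\pi b/4)\succeq0$. It satisfies
$$
\tfrac12\langle H(\psi),\mathsf Z(\theta)\rangle=1-\cos(\theta-\psi),\qquad H(\theta)\mathsf u(\theta)=0,\qquad \mathsf u'(\theta)^\top H(\theta)\mathsf u'(\theta)=1 . \tag{9}
$$

### 4.2 The linkage

Linear equations between unit complex numbers describe planar linkages.

**Lemma 2.** *There are a matrix $\mathcal C\in\mathbb C^{18k\times J}$ with $\mathcal C\mathbf 1=0$ and linear forms $\ell_1,\ell_2$ on $\mathbb C^J$, all with absolute row sums at most $C_\eta$, and a smooth curve $\xi:[\alpha_-,\alpha_+]\to\mathbb R^J$ with $\pm\alpha_\pm\ge\Lambda/2$, such that the following holds at $w_j=e^{i(\varphi+\xi_j(\alpha))}$ for every $\varphi\in\mathbb R$.*

*(i) $\mathcal Cw=0$. The real Jacobian of $\mathcal Cw$ with respect to the $J$ angles has rank $J-2$, and its nonzero singular values are at least $\Lambda^{-C_\eta}$.*

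*(ii) $\xi(0)=0$, $\sum_j\xi_j=0$, $\|\xi'\|_2\ge c\eta$ and $\|\xi\|_\infty+\|\xi'\|_1+\|\xi''\|_1+\|\xi'''\|_1\le C\eta$.*

*(iii) $\ell_1(w)=e^{i(\varphi-\alpha)}$.*

*(iv) $Y=|\ell_2(w)|\le3$ depends only on $\alpha$, both partial derivatives of $\ell_2(w)$ are $O(Y)$, and $Y(\alpha_+)^2\le e^{-\eta\Lambda}$. The function $D=-YY'$ satisfies*
$$
cY^2/\Lambda\le D\le CY^2/\Lambda,\qquad|D'|\le CD/J,\qquad D(\alpha)=(1+o(1))D(0)\ \text{ for }|\alpha|\le k^2 .
$$

*Proof.* Index the coordinates from $0$. Call $\ell(w)/w_0$ the *value* of a linear form $\ell$.

*Inversion.* Let $\ell$ have value $z$ with $|z-1|\le1/4$. Introduce four new unit variables and two equations,
$$
\tfrac54v_1+\tfrac34v_2=\ell(w)=\tfrac54v_3+\tfrac34v_4 .
$$
Take the smooth branch on which the two triangles are mirror images. They are uniformly nondegenerate, so the Jacobian with respect to the four new angles has a bounded inverse. By the law of cosines, $\frac54(v_1+v_3)$ has value $z+1/\bar z$. Hence $\frac54v_3-\frac34v_2$ has value $I(z)=1/\bar z$. Each $v_i$ is a new coordinate of $w$ times a fixed phase, chosen so that $w=\mathbf 1$ lies on this branch.

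*Squaring.* For $|z|\le3$,
$$
I\big(\tfrac12I(1+\eta z)+\tfrac12I(1-\eta z)\big)=1-\eta^2z^2 .
$$
Three inversions therefore produce a form with value $z^2$. All our squarings have input $z=1$ at $w=\mathbf 1$. Relative to $w_0$, the twelve new angles are then $A(\eta z)-A(\eta)$, where $A$ is a fixed smooth immersion.

*Two chains.* Let $w_1/w_0=e^{-i\sigma}$ with $\sigma\in[-1/\Lambda,\eta]$. Squaring this value $2k$ times gives $\ell_1$, with value $e^{-i\Lambda^2\sigma}$. Squaring the value of $(1+i)w_0-iw_1$ exactly $k$ times gives $\ell_2$, with
$$
|\ell_2(w)|^2=(3-2\sin\sigma-2\cos\sigma)^{\Lambda}. \tag{10}
$$
The base is at most $(1+|\sigma|)^2$, and at most $1-\sigma$ for $0\le\sigma\le\eta$. So all intermediate values have modulus at most $3$. The Jacobian with respect to the $36k$ new angles is block triangular, with bounded row sums and uniformly invertible diagonal blocks. This proves (i).

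Let $b_j$ be the angle of $w_j/w_0$, so that $|b_j|\le C\eta$. Differentiate with respect to $\Lambda^2\sigma$. The angles of the $l$-th squaring in either chain have their first three derivatives $O(\eta2^{l-2k})$. Those of the last squaring in the first chain move at speed at least $c\eta$.

Let $\bar b$ be the mean of the $b_j$, and set
$$
\xi=b-\bar b\mathbf 1,\qquad \varphi=\arg w_0+\bar b,\qquad \alpha=\Lambda^2\sigma+\bar b .
$$
The derivatives of $\bar b$ are $O(\eta/J)$. So $\alpha$ is a valid parameter, and (ii) and (iii) hold. Part (iv) follows by differentiating (10) and the value of $\ell_2$, using $d\sigma/d\alpha=\Lambda^{-2}(1+O(1/J))$. ∎

### 4.3 The starter and the objective

It is convenient to start the flow at time $t_0=K^2/200$. Let $\psi(t)=\Omega\log(t/t_0)$. For $i=1,\dots,4$ choose $t_i\in[\Lambda^{p_i},2\Lambda^{p_i}]$ with $\psi(t_i)\in2\pi\mathbb Z$, and put $t_i^+=t_ie^{\delta/\Omega}$. Define $a(t)$ by
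$$
t\,a(t)=K^2\ \text{ for } t\le t_2,\qquad t\,a(t)=K\ \text{ on }[t_2^+,t_4],\qquad a(t)=0\ \text{ for }t\ge t_4^+,
$$
with $t\,a(t)$ interpolated affinely in $\log t$. We want to add $a(t)H(\psi(t))$ to the gradient of each rotor.

We first approximate this signal by a sum of exponentials. Let $\tau_i=2^it_0$ and $h(x)=\max(0,1-|\log_2x|)$, so that $\sum_{i\ge0}h(t/\tau_i)=1$ for $t\ge t_0$. The functions
$$
F_i(x)=\tau_i\,h(x)\,a(\tau_ix)H(\psi(\tau_ix))
$$
are supported in $[1/2,2]$ and are $C_K$-Lipschitz. Only $O(p_4k)$ of them are nonzero, and we keep only these.

Approximate $e^xF_i(x)$ by a Bernstein polynomial in $e^{-x}\in[0,1]$. This gives $d\le C_K$ and $W_{il}\in\mathbb B$ of norm at most $C_K$ such that $\|F_i(x)-\sum_{l=1}^dW_{il}e^{-lx}\|\le e^{-x}/4$ for $x\ge0$. Since $\sum_i\tau_i^{-1}e^{-t/\tau_i}\le2/t$,
$$
\Big\|a(t)H(\psi(t))-\sum_{i,l}\tau_i^{-1}W_{il}e^{-lt/\tau_i}\Big\|\le\frac1{2t}\qquad(t\ge t_0). \tag{11}
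$$

The objective depends only on the following disjoint parts of $Z$:

- $J$ rotors $Z^j\in\mathbb B$, for which we write $w=(w(Z^j))_j$;
- for each pair $(i,l)$, a group of $N$ diagonal entries, whose mean is denoted $z_{il}$.

Let $\widehat H=\sum_{i,l}\tau_i^{-1}e^{-lt_0/\tau_i}W_{il}\,z_{il}$ and define
$$
\begin{aligned}
g(Z)={}&\sum_j\Big(g_0(Z^j)+\langle\widehat H,Z^j\rangle+C_1\|\widehat H\|^2\Big)+\frac N2\sum_{i,l}\frac l{\tau_i}z_{il}\\
&+\kappa_1\|\mathcal Cw\|^2+\kappa_2|\ell_1(w)-1|^2+\kappa_3|\ell_2(w)|^2 .
\end{aligned}\tag{12}
$$
Here $C_1$ makes each summand of the first sum strongly convex in $(Z^j,\widehat H)$. The weights are
$$
\kappa_1=\Lambda^{-2},\qquad\kappa_2=\frac{K^{3/2}}{t_2},\qquad\kappa_3=\frac{2\Omega mJ}{t_4D(0)}\le\frac{\Lambda^2}{t_4}.
$$

The number of rows used is at most a constant times $k^2$. Given $n$, we take the largest admissible $k$, which is of order $\sqrt n$, and leave the other rows unused. The function $g$ is a convex quadratic. The map $Z\mapsto\widehat H$ has norm at most $C_K/\sqrt N$, so $\|\nabla^2g\|$ and $\|\nabla g(0)\|_{\rm op}$ are bounded independently of $k$. Dividing $g$ by a constant only rescales time, so it suffices to analyse (12).

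**Lemma 3.** *Under (6), $\|\widehat H(t)-a(t)H(\psi(t))\|\le1/t$ and $\operatorname{tr}Z(t)\le2n$ for all $t\ge t_0$. Moreover $g(Z_0)-g^\star\le C_KN$, and $g$ has a minimiser with trace at most $2n$.*

*Proof.* We have $g(Z_0)\le C_KN$. On $\mathbb S^n_+$, we also have $g\ge c\sum_j(\|Z^j\|^2+\|\widehat H\|^2)-CJ$. On the initial sublevel set it follows that
$$
\sum_j\|Z^j\|^2+J\|\widehat H\|^2\le C_KN,\qquad \frac{\partial g}{\partial z_{il}}=\frac{Nl}{2\tau_i}\Big(1+O_K\big(\sqrt{J/N}\big)\Big)>0 . \tag{13}
$$
The $z_{il}$ therefore decrease along the flow and vanish at minimisers. A minimiser exists because $g$ is coercive on $\mathbb S^n_+$ in the entries it uses, and its unused rows can be set to zero. The trace bounds follow.

By (5) and (13), $\dot z_{il}=-(l/\tau_i)(1+O_K(\sqrt{J/N}))z_{il}$. Hence
$$
\big|e^{-lt_0/\tau_i}z_{il}(t)-e^{-lt/\tau_i}\big|\le C_K\big(\epsilon_0+\sqrt{J/N}\big)e^{-t/(2\tau_i)} .
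$$
Summing over $i,l$ and using (11) proves the first claim. ∎

## 5 Conclusion

The smooth formulations of the Lasso and of the trace norm look alike, but their gradient flows have very different worst cases. The first satisfies the bound (4). The second can need doubly exponential time to reduce its error by a constant factor, and for normalised quadratic objectives two exponentials also suffice.

Several questions remain. The exponents $\sqrt n$ and $n^2$ do not match. Theorem 1 is proved for quadratic $g$, and not for the rational function (2). Finally, we have not treated fixed step sizes, or the quasi-Newton solver used in [15].

## Appendix A. Proof of Theorem 2

We propagate inequalities by checking that the derivative points strictly inward whenever one of them becomes an equality. We call such inequalities *barriers*. The barriers within a step are propagated together.

### A.1 Motion near a manifold of minima

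**Lemma 4.** *Let $L\ge2$. Let $S$ be a smooth map from an open subset of $\mathbb R$ or $\mathbb R^2$ into a Euclidean space, with $\sigma_{\min}(dS)\ge1/L$ and first three derivatives bounded by $L$. Let $\Phi$ have third derivative bounded by $L$ within distance $1$ of the image of $S$. Assume that $\nabla\Phi\circ S=0$ and that $\nabla^2\Phi(S(x))\succeq\mu\ge1/L$ on the normal space.*

*Let $\dot u=-\nabla\Phi(u)+F(t)$. A decomposition $u=S(x)+\nu$ with $dS(x)^\top\nu=0$ continues as long as $|\nu|\le L^{-C}$ and $x$ stays in the domain. It satisfies*
$$
\frac{d|\nu|}{dt}\le-\frac\mu2|\nu|+\Big\langle\frac{\nu}{|\nu|},F\Big\rangle,\qquad \big|dS^\top dS\,\dot x-dS^\top F\big|\le L^C|\nu|\big(|\nu|+|F|\big),
$$
*where $C$ is absolute.*

*Proof.* Taylor expansion gives $\nabla\Phi(u)=\nabla^2\Phi(S(x))\nu+O(L|\nu|^2)$. The first inequality follows since $\langle\nu,\dot\nu\rangle=\langle\nu,\dot u\rangle$. Differentiating $dS^\top\nu=0$, and using $dS^\top\nabla^2\Phi(S(x))=0$, gives
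$$
(dS^\top dS-\nu\cdot d^2S)\,\dot x=dS^\top F+O(L^2|\nu|^2).
$$
The matrix on the left has inverse bounded by $2L^2$. This yields the continuation and the second inequality. ∎

If $u$ is at distance $\varrho\le L^{-C}$ from $S(x_0)$, with $x_0$ away from the boundary, the implicit function theorem provides such a decomposition with $|\nu|\le\varrho$ and $|x-x_0|\le L^C\varrho$.

### A.2 Capture of the rotors

The gradient of (12) is block diagonal, so (5) closes on the blocks. By (13), the gradient acting on rotor $j$ is
$$
G^j=\nabla g_0(Z^j)+\widehat H+o(1). \tag{14}
$$

Consider the fixed function $g_0+200\langle H(0),\cdot\rangle$. Its gradient at $\mathsf Z(0)$ is positive semidefinite, because $\gamma\ge-8$, and it annihilates $\mathsf Z(0)$. So $\mathsf Z(0)$ is its unique positive semidefinite minimiser in $\mathbb B$. By Theorem 1, applied after scaling, its flow from the identity is within $\delta_2/2$ of $\mathsf Z(0)$ after some time $\tau$ independent of $K$.

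On $[t_0,t_0+\tau]$, Lemma 3 shows that $\widehat H\to200H(0)$ as $K\to\infty$. By continuous dependence, at time $t_0'=t_0+\tau\le\frac32t_0$ every $Z^j$ is within $\delta_2$ of $\mathsf Z(0)$. We also have $\psi(t_0')\le\delta_2$.

From then on, write each block as $Z^j_b=u^j_bu_b^{j\top}+s^j_b\,e^j_be_b^{j\top}$. Here $s_b^j$ is the small eigenvalue and $e^j_b\perp u^j_b$ is a unit vector. Signs are chosen continuously, with $u^j(t_0')$ close to $\mathsf u(0)$. Let $s=\max_{j,b}s^j_b$.

Let $T=e^{\eta\Lambda}$. Let $t^*\le T$ be the largest time such that on $[t_0',t^*]$,
$$
s(t)\le2\delta_2e^{-(t-t_0')}\qquad\text{and}\qquad\operatorname{dist}(u^j,\mathsf u(\mathbb R))\le\tfrac1{10}\ \text{ for all }j. \tag{15}
$$
We will prove that $t^*=T$. All estimates below are for $t\le t^*$.

Let $\Psi_1,\Psi_2,\Psi_3$ be one half of the last three terms of (12), evaluated at $Z^j=[u^j]$. Differentiating the eigendecomposition in (5) gives
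$$
\dot s^j_b=-2\big(e_b^{j\top}G^j_be^j_b\big)s^j_b,\qquad \dot u^j=-\nabla E(u^j)-\widehat Hu^j-\nabla_j(\Psi_1+\Psi_2+\Psi_3)+O(s). \tag{16}
$$

### A.3 Synchronisation, for $t\le t_1$

In this step $a=K^2/t\le200$. We compare all rotors with the solution of
$$
\dot{\bar u}=-\nabla E(\bar u)-\widehat H(t)\bar u,\qquad\bar u(t_0')=\mathsf u(\psi(t_0')).
$$
Write $\bar u=\mathsf u(\theta)+\nu$. Lemmas 3 and 4, together with (9) and $H\succeq0$, give
$$
\tfrac{d}{dt}|\nu|\le-\tfrac M2|\nu|+C_0a|\theta-\psi|+\tfrac Ct,
$$
$$
|m\dot\theta-a\sin(\psi-\theta)|\le C_0a|\nu|+\tfrac Ct+C(|\nu|+a|\theta-\psi|)^2 .
$$
The constant $C_0\ge1$ depends only on $\mathsf u$ and $H$. We fix $M=3200C_0^2$. Since $\dot\psi=\Omega a/K^2$ and $1/t=a/K^2$, the inequalities
$$
|\theta-\psi|\le\delta_1,\qquad|\nu|\le4C_0\delta_1a/M
$$
are barriers.

At any point $v$ within $\delta_1a$ of $\bar u$, Lemma 1(iii) and (9) now give
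$$
\nabla^2E(v)+\widehat H\succeq\nabla^2E(\mathsf u(\theta))+aH(\theta)-C\delta_1a-1/t\succeq ca .
$$

Let $d^j=u^j-\bar u$. Since $\mathcal C\mathbf 1=0$, the residual $\mathcal Cw$ vanishes when $d=0$. Using $\|\mathcal C\|^2\le C_\eta J$, we get $|\nabla\Psi_1|\le\|d\|/\Lambda$. The residual also differs from its derivative at $u$ in direction $d$ by $O(\|\mathcal C\|\|d\|^2)$. Hence $\langle\nabla\Psi_1,d\rangle\ge-\|d\|^4/\Lambda$.

The gradients of $\Psi_2$ and $\Psi_3$ are at most $t_1^{-4}$. By (15), these terms and the $O(s)$ term in (16) total at most $C\delta_2a^3$ on each rotor. While $|d^j|\le\delta_1a$ for all $j$, we therefore have
$$
\tfrac d{dt}\|d\|\le-ca\|d\|+\|d\|^3/\Lambda+C\delta_2\sqrt J\,a^3,\qquad \tfrac d{dt}|d^j|\le-ca|d^j|+\|d\|/\Lambda+C\delta_2a^3 .
$$
Since $\dot a=-a^2/K^2$, the inequalities $\|d\|\le\delta_1\sqrt J\,a^2$ and $|d^j|\le\delta_1a$ are barriers.

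Thus $|u^j-\mathsf u(\psi)|\le\delta$ throughout this step. At time $t_1$, the vector $u=(u^j)_j$ is within $\Lambda/t_1$ of $(\mathsf u(\theta),\dots,\mathsf u(\theta))$.

### A.4 Locking of the linkage, for $t_1\le t\le t_3$

Apply Lemma 4 with
$$
\Phi=\sum_jE(u^j)+\Psi_1,\qquad S(\varphi,\alpha)=\big(\mathsf u(\varphi+\xi_j(\alpha))\big)_j .
$$
Here $dS^\top dS=m\operatorname{diag}(J,\|\xi'\|_2^2)$. Both parts of $\Phi$ have a positive semidefinite Hessian on this surface. The first controls the directions normal to the $J$ circles, by Lemma 1(iii). The second then controls the remaining normal directions, by Lemma 2(i). So we may take $L=\Lambda^{O(1)}$. In this step such exponents depend on $\eta$, but not on the $p_i$.

At time $t_1$ we have $|\nu|\le\Lambda/t_1$, $|\varphi-\psi|<\delta$ and $\alpha=o(1)$. Let $\Delta=\varphi-\alpha-\psi(t_2)$. We propagate
$$
|\nu|\le\Lambda^{O(1)}/t,\qquad|\varphi-\psi|\le\delta,\qquad|\alpha|\le4\delta\ \ (t\le t_2^+),\qquad|\Delta|\le t_2/t\ \ (t\ge t_2^+). \tag{17}
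$$
These imply $|\alpha|\le k^2$ and $\kappa_2|e^{i\Delta}-1|\le3K^{3/2}/t$.

The remaining force in (16) is then bounded by $\Lambda^{O(1)}(1/t+\kappa_2|\nu|)$. By Lemma 4, the bound on $\nu$ is a barrier. The error term of Lemma 4 is $o(1/t)$. So are the error made by evaluating the force at $S(\varphi,\alpha)$ and the contributions of $\Psi_3$ and $s$. Using (9) and Lemma 2, we obtain
$$
m\dot\varphi=a\big(\sin(\psi-\varphi)+O(\eta)\big)+O(1/t), \tag{18}
$$
$$
m\|\xi'\|_2^2\,\dot\alpha=a\,X+\kappa_2\sin\Delta+O(1/t),\qquad X=\sum_j\sin(\psi-\varphi-\xi_j)\,\xi_j' . \tag{19}
$$
In (18) we have divided by $J$, which absorbs the term $\kappa_2\sin\Delta$. Since $ta\ge K$, equation (18) makes $|\varphi-\psi|\le\delta$ a barrier.

As $\sum_j\xi_j'=0$, the mean value theorem gives $X=-\langle\xi,\xi'\rangle+O(\delta^2\sum_j|\xi_j\xi_j'|)$. Hence $X=O(\eta^2)$ always. Moreover $\langle\xi,\xi'\rangle=\alpha\|\xi'(0)\|_2^2+O(\eta^2\alpha^2)$ for $|\alpha|\le1$. So at $|\alpha|=4\delta$, the quantity $X$ has the sign of $-\alpha$, and $|X|\ge c\eta^2\delta$. There are three periods.

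- For $t\le t_2$, we have $a=K^2/t$ and $\kappa_2\le K^{3/2}/t$. At $|\alpha|=4\delta$ the term $aX$ dominates (19), so $|\alpha|\le4\delta$ is a barrier.
- For $t_2\le t\le t_2^+$, we have $\varphi-\psi(t_2)\in[-\delta,2\delta]$. At $|\alpha|=4\delta$, both $aX$ and $\kappa_2\sin\Delta$ point inward, and the latter has size at least $c\delta K^{3/2}/t$. The barrier persists, and $|\Delta(t_2^+)|\le6\delta$.
- For $t\ge t_2^+$, we have $a=K/t$, so $\dot\Delta=-\kappa_2\sin\Delta/(m\|\xi'\|_2^2)+O_\eta(K/t)$. At $|\Delta|=t_2/t$ the restoring term has size at least $cK^{3/2}/t$. So $|\Delta|\le t_2/t$ is a barrier.

This proves (17).

### A.5 The long run, for $t\ge t_3$

Now apply Lemma 4 with $\Phi=\sum_jE(u^j)+\Psi_1+\Psi_2$, on the curve $\varphi=\alpha+\psi(t_2)$ of the previous surface. The term $\Psi_2$ controls the additional normal direction. So $L=\Lambda^{O(1)}$, where exponents may now depend on $p_2$, but not on $p_3$ or $p_4$.

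Let $\varrho=1/t+\kappa_3Y(\alpha)$. The remaining force is at most $\Lambda^{O(1)}(\varrho+\kappa_3|\nu|)$. By (17), $|\nu|\le\Lambda^{O(1)}\varrho$ at time $t_3$. While this holds, $|\dot\varrho|/\varrho\le1/t+C|\dot\alpha|\le\Lambda^{O(1)}\varrho$, which is much smaller than $1/L$. So $|\nu|\le\Lambda^{O(1)}\varrho$ is a barrier.

On the curve, $\ell_2(w)$ and its derivative are both $O(Y)$. The tangential force due to $\Psi_3$ is therefore $\kappa_3D(\alpha)$, up to an error $\Lambda^{O(1)}\kappa_3(Y|\nu|+|\nu|^2)$. This error, the error of Lemma 4, the effect of $\nu$ on the starter's force and the $O(s)$ term are all bounded by
$$
\Lambda^{O(1)}\varrho^2\le\Lambda^{O(1)}\big(t^{-2}+\kappa_3^2Y^2\big)=o\big(1/t+\kappa_3D\big).
$$
The squared speed of the parametrised curve is $m(J+\|\xi'\|_2^2)$. With $\omega(\alpha)=\kappa_3D(\alpha)/(mJ)$, we get
$$
\dot\varphi=\frac am\big(\sin(\psi-\varphi)+O(\eta)\big)+(1+o(1))\,\omega+O(1/t). \tag{20}
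$$

For $|\alpha|\le k^2$ we have $\omega=(2+o(1))\Omega/t_4$. Until $t_4$, the inequality $|\varphi-\psi|\le\delta$ thus remains a barrier. During $[t_4,t_4^+]$ the angle changes by $O(K)$. At time $t_4^+$ we therefore still have $|\alpha|\le k^2$, and $t\omega>\Omega$.

After $t_4^+$ we have $a=0$. While $t\omega\ge\Omega$, equation (20) and Lemma 2(iv) give
$$
\dot\varphi=\omega\,\big(1+O(1/\Omega)\big),\qquad\Big|\frac d{dt}\frac1\omega\Big|\le\frac CJ<\frac1\Omega . \tag{21}
$$
So $t\omega\ge\Omega$ persists and $\alpha$ increases. Since $\omega(\alpha_+)\le e^{-\eta\Lambda}=1/T$, the endpoint $\alpha_+$ is not reached by time $T$.

### A.6 The small eigenvalues stay small

Let $\vartheta=\psi$ for $t\le t_4$ and $\vartheta=\varphi$ afterwards. We have shown that $|u^j-\mathsf u(\vartheta)|\le C\delta$ on $[t_0',t^*]$. By (14) and Lemma 3, the rate in (16) satisfies
$$
e_b^{j\top}G_b^je_b^j\ \ge\ \rho(\vartheta-\pi b/4)+\frac{a}{8.04}|q(\vartheta-\pi b/4)|^2-C\delta .
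$$
For $t\le2t_0$ we have $a\ge100$, so this rate is at least $2$.

For later times we drop the second term and average the first. By (8), $\rho-2$ has a bounded primitive. Up to time $t_4$, integration by parts with $\dot\psi=\Omega/t$ bounds the integral of $\rho(\vartheta-\pi b/4)-2$ by $O(t/\Omega)$. The window $[t_4,t_4^+]$ contributes $O(\delta t)$. Afterwards, write $1=\dot\varphi/\omega+O(1/\Omega)$ and integrate by parts using (21) and $1/\omega\le t/\Omega$. This again gives $O(t/\Omega)$.

For $t\ge2t_0$ we have $t-t_0'\ge t/4$, and so
$$
\int_{t_0'}^te_b^{j\top}G^j_be^j_b\ \ge\ 2(t-t_0')-C(\delta+1/\Omega)\,t\ \ge\ t-t_0' .
$$
Hence $s(t)\le\delta_2e^{-2(t-t_0')}$ on $[t_0',t^*]$. Both inequalities in (15) are strict at $t^*$, and therefore $t^*=T$.

At time $T$, every $Z^j$ is within $C\delta$ of the circle and $\|\widehat H\|\le1/T$. The terms of (12) other than $g_0(Z^j)$ and $\langle\widehat H,Z^j\rangle$ are nonnegative, so $g(Z(T))\ge-C\delta J$.

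On the other hand, set all $z_{il}=0$ and put every rotor at the positive semidefinite minimiser of $g_0$. By Lemma 1(ii), this gives $g^\star\le-cJ$. For small $\delta$ we conclude that $g(Z(T))-g^\star\ge cJ/2$.

The initial error is at most a constant times $J$, by Lemma 3, and $g$ is nonincreasing along the flow. Since $J$ and $k$ are of order $\sqrt n$ and $T=\exp(\eta2^k)$, Theorem 2 follows. ∎
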